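\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\ve}[1]{\mathbf{#1}}
\DeclareMathOperator{\supp}{supp}
\newcommand{\boproof}{\textbf{Proof.} }
\newcommand{\eoproof}{\hspace*{\fill}$\square$\vspace{5pt}}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{2ex plus 0.4ex minus 0.4ex}

\title{Nash-equilibria, circuits and halving}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hemmecke, Onn and Weismantel proved that a cost-minimal generalized
Nash-equilibrium of an integer programming game with fixed matrices and convex
costs can be found in polynomial time. We give a short proof that replaces
Graver bases and augmentation by a dimension count, Carath\'eodory's theorem
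and shortest paths. The same argument covers the inverse problem and games with
a constant number of player types.
\end{abstract}

\section{The IP games under study}

Consider the following game from \cite{HOW}. A \emph{strategy} of player
$i\in\{1,\ldots,N\}$ is a vector $\ve x^i\in\Z^n$ with $A^i\ve x^i=\ve b^i$ and
$\ve 0\leq\ve x^i\leq\ve u^i$. A profile $\ve x=(\ve x^1,\ldots,\ve x^N)$ of
strategies is \emph{feasible} if it also meets the $m$ coupling constraints
$\sum_i B^i\ve x^i\leq\ve b^0$. All these data are integral, and
$\ve u^i\geq\ve 0$. The \emph{load} of the profile is $\ve y=\sum_i\ve x^i$, and
its total cost is $c(\ve y)=\sum_{j=1}^n c_j(y_j)$ for given functions
$c_j:\R_+\to\R_+$. Player $k$ pays $c(\ve y)-c(\ve y-\ve x^k)$. A feasible
profile is a \emph{generalized Nash-equilibrium} if no single player can pay
less by a change of strategy that preserves feasibility.

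Extending work of Rosenthal \cite{Ros}, the paper \cite{HOW} obtains equilibria
from the problem
\begin{equation}\label{IP}
\min\Bigl\{c\Bigl(\sum_{i=1}^N\ve x^i\Bigr):
\ve x\text{ is a feasible profile}\Bigr\}.
\end{equation}
We repeat its argument for completeness.

\begin{theorem}\label{existence}
Every optimal solution of Problem (\ref{IP}) is a generalized Nash-equilibrium.
In particular, an equilibrium exists whenever a feasible profile does.
\end{theorem}

\boproof The term $c(\ve y-\ve x^k)$ depends only on the other players. Hence a
change by which player $k$ pays less also lowers $c(\ve y)$. The minimum is
attained because there are finitely many feasible profiles. \eoproof

The main result of \cite{HOW}, Theorem~3 there, is that Problem (\ref{IP}) is
solvable in polynomial time for fixed matrices and convex costs. We reprove it
as Theorem~\ref{main}.

\section{Polynomial time for convex costs}\label{sec:main}

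Throughout this section and the next, $A^i=A$ and $B^i=B$ are fixed matrices and
the $c_j$ are convex. Put $r=n+m$. Every linear form that occurs in a constraint
or in the objective of Problem (\ref{IP}) is a row of the $N$-fold matrix
\[
D_N=\begin{pmatrix}
C&\cdots&C\\
E&&\\
&\ddots&\\
&&E
\end{pmatrix},
\qquad\text{where}\quad
C=\begin{pmatrix}I_n\\B\end{pmatrix}\in\Z^{r\times n},\quad
E=\begin{pmatrix}I_n\\A\end{pmatrix}.
\]

The proof in \cite{HOW} quotes two substantial results: Graver bases of $N$-fold
matrices have polynomial size \cite{DHOW,HoSu,SS}, and greedy Graver
augmentation ends after polynomially many steps \cite{HOWoracle}. The simplest
complete treatment known to us is that of Eisenbrand et al.\
\cite[Section~2]{EHKKLO}. It combines a norm bound for Graver elements, obtained
from the Steinitz lemma as in \cite{EHK}, with an integer Carath\'eodory theorem,
a convergence analysis, a dynamic program, and a Hermite normal form for the
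starting point. More direct algorithms are known when $A$ is a row of ones and
the variables have no upper bounds \cite{GJSZ,JOS}.

Closest to our proof is the proximity-scaling algorithm of
\cite[Theorem~61 and Corollary~62]{EHKKLO}, which belongs to the same Graver
framework; see also \cite{HKLV}. Proximity-scaling is due to Hochbaum and
Shanthikumar \cite{HS}, and Lemma~\ref{exchange} below is a form of their
exchange argument, which goes back to \cite{CGST}. Hemmecke, K\"oppe and
Weismantel remark that a bound on circuits suffices for proximity to the
continuous optimum \cite[after Theorem~3.14]{HKW}. Lemma~\ref{circuits} is the
analogue for $D_N$ of a bound of Santos and Sturmfels on circuits of Lawrence
liftings \cite[Theorem~18]{SS}. Shortest paths through partial sums were used
for $N$-fold programs in \cite{HOR}. Our contribution is the observation that
these ideas, in the forms below, make the theory of Graver bases unnecessary for
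the theorem.

We quote only two textbook facts about a pointed polyhedral cone in $\R^d$
\cite[Chapters~7 and~8]{Sch}. First, the inequalities that are tight on an
extreme ray, read as equations, have a one-dimensional solution space. Second,
each point of the cone is a nonnegative combination of generators of at most $d$
extreme rays (Carath\'eodory).

A \emph{circuit} of $D_N$ is a nonzero vector $\ve g\in\Z^{nN}$ with coprime
entries such that every $\ve h\in\R^{nN}$ with
$\supp(D_N\ve h)\subseteq\supp(D_N\ve g)$ is a multiple of $\ve g$. A circuit is
determined up to sign by $\supp(D_N\ve g)$, so each $D_N$ has finitely many. Let
$\Delta$ be the largest $1$-norm of a circuit of one of $D_1,\ldots,D_{r+1}$.
This constant depends only on $A$ and $B$.

\begin{lemma}\label{circuits}
For every $N$, each circuit $\ve g$ of $D_N$ satisfies $\|\ve g\|_1\leq\Delta$.
\end{lemma}

\boproof Suppose that $q$ of the blocks $\ve g^1,\ldots,\ve g^N$ are nonzero.
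The vectors $\ve h=(\mu_1\ve g^1,\ldots,\mu_N\ve g^N)$ with $\mu_i\in\R$ form a
space of dimension $q$. The $r$ equations $\sum_i C\ve h^i=\ve 0$ cut out a
subspace of dimension at least $q-r$. Every $\ve h$ in this subspace has
$\supp(D_N\ve h)\subseteq\supp(D_N\ve g)$ and is therefore a multiple of
$\ve g$. Thus $q\leq r+1$. Deleting the zero blocks of $\ve g$ leaves a circuit
of $D_q$ with the same norm. \eoproof

Call $F:\R^{nN}\to\R\cup\{\infty\}$ \emph{admissible} if it is infinite outside
the box $\ve 0\leq\ve x\leq(\ve u^1,\ldots,\ve u^N)$ and has the form
$F(\ve x)=\sum_k\varphi_k((D_N\ve x)_k)$ with convex functions
$\varphi_k:\R\to\R\cup\{\infty\}$. Grouping the rows of $D_N$ by blocks, we write
\[
F(\ve x)=F_0\Bigl(\sum_i C\ve x^i\Bigr)+\sum_i F_i(\ve x^i).
\]
We need two such functions. The \emph{violation} $V$ is infinite outside the
box, and on the box it is
\[
V(\ve x)=\sum_{l=1}^m\max\Bigl\{0,\Bigl(\sum_i B\ve x^i-\ve b^0\Bigr)_l\Bigr\}
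+\sum_i\|A\ve x^i-\ve b^i\|_1 .
\]
The \emph{constrained cost} $G$ equals $c(\sum_i\ve x^i)$ where all linear
constraints of Problem (\ref{IP}) hold, and is infinite elsewhere. It is
admissible because each constraint confines one entry of $D_N\ve x$ to an
interval.

Put $R=2nN\Delta$. All distances below refer to the $1$-norm.

\begin{lemma}\label{exchange}
Let $F$ be admissible, let $s$ be a positive integer, and let
$\ve x,\ve z\in\Z^{nN}$ satisfy $\|\ve z-\ve x\|_1>sR$. Then there is
$\ve w\in 2s\Z^{nN}$ such that both $\ve x+\ve w$ and $\ve z-\ve w$ are strictly
closer to $\ve x$ than $\ve z$ is, and
\[
F(\ve x+\ve w)+F(\ve z-\ve w)\leq F(\ve x)+F(\ve z).
\]
\end{lemma}

\boproof Put $\ve v=\ve z-\ve x$, and let $K$ be the preimage under $D_N$ of a
closed orthant containing $D_N\ve v$. All unit vectors are rows of $D_N$, so the
rational cone $K$ lies in an orthant of $\R^{nN}$. Hence $K$ is pointed and the
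$1$-norm is additive on it. By the two facts quoted above, its extreme rays are
generated by circuits, and $\ve v=\sum_l\alpha_l\ve g_l$ with $\alpha_l\geq0$
and at most $nN$ circuits $\ve g_l\in K$.

Since $\|\ve v\|_1>2snN\Delta$, Lemma~\ref{circuits} gives an index $l$ with
$\alpha_l>2s$. Take $\ve w=2s\ve g_l$. Then $\ve w$ and $\ve v-\ve w$ are nonzero
vectors of $K$, so both are shorter than $\ve v$. This is the claim about
distances.

For each row $k$, the numbers $\beta=(D_N\ve w)_k$ and
$\gamma=(D_N(\ve v-\ve w))_k$ satisfy $\beta\gamma\geq0$. With
$\tau=(D_N\ve x)_k$, convexity therefore yields
\[
\varphi_k(\tau+\beta)+\varphi_k(\tau+\gamma)
\leq\varphi_k(\tau)+\varphi_k(\tau+\beta+\gamma).
\]
Summing over $k$ completes the proof. \eoproof

\begin{theorem}\label{main}
Fix $A$ and $B$, let the convex functions $c_j$ be given by evaluation oracles,
and let $U$ be the largest entry of $\ve u^1,\ldots,\ve u^N$. With
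\[
O\bigl(N^{2n+m+1}\log(U+2)\bigr)
\]
arithmetic operations, comparisons and oracle calls, one can find an optimal
solution of Problem (\ref{IP}), and thus a generalized Nash-equilibrium, or
determine that no profile is feasible. The oracles are called only at loads of
feasible profiles, and their answers are used only to form and compare total
costs. All other numbers are integers of length polynomial in the encoding
length $\langle\ve b^0,\ldots,\ve b^N,\ve u^1,\ldots,\ve u^N\rangle$.
\end{theorem}

\boproof We show how to minimize an admissible $F$ over $\Z^{nN}$, given an
integer point $\bar{\ve x}$ with $F(\bar{\ve x})<\infty$. We then apply this to
$V$ and to $G$.

\emph{Halving.} Let $L_s=\bar{\ve x}+s\Z^{nN}$. Since the box is bounded, $F$
attains a finite minimum on each $L_s$. If $s$ is the least power of two above
$U$, then $\bar{\ve x}$ is the only point of $L_s$ in the box and so is the
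minimizer. To reach $L_1=\Z^{nN}$ in $O(\log(U+2))$ rounds, it suffices to turn a
minimizer $\ve x$ on $L_{2s}$ into a minimizer on $L_s$.

Among the minimizers on $L_s$, let $\ve z$ be one closest to $\ve x$. Suppose
that $\|\ve z-\ve x\|_1>sR$, and take $\ve w$ from Lemma~\ref{exchange}. As
$\ve x+\ve w\in L_{2s}$, we have $F(\ve x+\ve w)\geq F(\ve x)$, and hence
$F(\ve z-\ve w)\leq F(\ve z)$. So $\ve z-\ve w\in L_s$ is a closer minimizer, a
contradiction. Thus $\ve z=\ve x+s\ve h$ for an integer vector $\ve h$ with
$\|\ve h\|_1\leq R$.

\emph{One round.} Let $a$ be the largest absolute value of an entry of $C$. Form
a digraph on the nodes $(i,\ve p)$ with $0\leq i\leq N$ and
$\ve p\in\{-aR,\ldots,aR\}^r$. For each $\ve h^i\in\{-R,\ldots,R\}^n$, draw the
arcs
\[
(i-1,\ve p)\longrightarrow(i,\ve p+C\ve h^i)
\qquad\text{of length }F_i(\ve x^i+s\ve h^i),
\]
whenever both ends are nodes and the length is finite. A path from $(0,\ve 0)$
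to $(N,\ve p)$ spells out a vector $\ve h\in\Z^{nN}$. Its length plus the final
term $F_0(\sum_iC\ve x^i+s\ve p)$ equals $F(\ve x+s\ve h)$. Conversely, every
integer $\ve h$ with $\|\ve h\|_1\leq R$ and $F(\ve x+s\ve h)<\infty$ comes from
such a path. We therefore obtain a minimizer on $L_s$ by computing shortest
paths layer by layer, adding the final term at each reachable node $(N,\ve p)$,
and taking the best result. The work is proportional to
$N(2aR+1)^r(2R+1)^n=O(N^{2n+m+1})$.

\emph{Two runs.} First minimize $V$, starting from $\ve 0$. If the minimum is
positive, no profile is feasible. Otherwise the minimizer is a feasible profile,
and minimizing $G$ from this starting point solves Problem (\ref{IP}).

Only the final terms of the second run involve the oracles. In that run all arcs
have length zero and every path describes a profile of strategies. If we test
the coupling constraints first, $c$ is evaluated only at loads of feasible
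profiles. All other numbers are integers bounded by a polynomial in $N$, $U$ and
$\max_{0\leq i\leq N}\|\ve b^i\|_\infty$. \eoproof

Theorem~\ref{main} contains \cite[Theorem~3]{HOW}. The program solved there is
Problem (\ref{IP}) with the load and the slacks written as extra variables. The
running time there may also depend on $\langle M\rangle$, where $M$ bounds the
$c_j$ at feasible loads. Every value that we request is at most $M$, and the
number of our operations does not depend on $M$. Neither monotonicity nor
integrality of the costs was used. The gain is in simplicity and not in speed:
the algorithms of \cite{EHKKLO} have an exponent of $N$ that is independent of
the matrices.

\section{The inverse problem}\label{sec:inverse}

Now let a feasible profile $\ve x^*$ with load $\ve y^*$ be given, together with
convex functions $f_j:\R_+\to\R_+$. The inverse problem of \cite{HOW} asks for
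weights $\lambda_1,\ldots,\lambda_n\geq0$, not all zero, such that $\ve x^*$
solves Problem (\ref{IP}) for the costs $c_j=\lambda_jf_j$. A single round of the
algorithm above yields all the conditions that these weights must meet.

\begin{lemma}\label{test}
In polynomial time one can compute a set $Y$ of loads such that, for all convex
costs $c_j$, the profile $\ve x^*$ is optimal if and only if
$c(\ve y)\geq c(\ve y^*)$ for every $\ve y\in Y$.
\end{lemma}

\boproof Build the digraph above for $F=G$, $\ve x=\ve x^*$ and $s=1$. It does
not depend on the costs. Let $Y$ consist of the loads at those reachable nodes
$(N,\ve p)$ at which the coupling constraints hold. Each element of $Y$ is the
load of a feasible profile, so the condition is necessary.

Conversely, suppose that $\ve x^*$ is not optimal, and let $\ve z$ be a closest
integer point with $G(\ve z)<G(\ve x^*)$. If $\|\ve z-\ve x^*\|_1>R$, then
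Lemma~\ref{exchange} gives two closer integer points whose values sum to less
than $2G(\ve x^*)$. One of them contradicts the choice of $\ve z$. Hence
$\|\ve z-\ve x^*\|_1\leq R$, so the load of $\ve z$ lies in $Y$ and violates the
condition. \eoproof

This gives \cite[Corollary~5]{HOW}.

\begin{corollary}\label{inverse}
Fix $A$ and $B$, and let the $f_j$ be given by evaluation oracles. Then the
inverse problem can be solved in polynomial time, with oracle calls only at
loads of feasible profiles.
\end{corollary}

\boproof By Lemma~\ref{test}, the valid weights are, up to a positive factor,
the solutions of
\[
\lambda_1,\ldots,\lambda_n\geq0,\qquad\sum_j\lambda_j=1,\qquad
\sum_j\bigl(f_j(y_j)-f_j(y^*_j)\bigr)\lambda_j\geq0\quad(\ve y\in Y).
\]
This system has polynomially many inequalities and a constant number of
unknowns. Fourier--Motzkin elimination thus finds a solution, or shows that
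there is none, in polynomial time. \eoproof

\section{Several types of players}

Finally, we allow the \emph{type} $(A^i,B^i)$ to vary from player to player and
recover \cite[Theorem~6]{HOW}.

\begin{theorem}
Theorem~\ref{main} and Corollary~\ref{inverse} remain true if each pair
$(A^i,B^i)$ is taken from a fixed list of $t$ pairs of matrices.
\end{theorem}

\boproof In block column $i$ of $D_N$, build $C$ and $E$ from $B^i$ and $A^i$.
Games with at most $r+1$ players give rise to at most $t+t^2+\cdots+t^{r+1}$
such matrices. Let $\Delta$ be the largest $1$-norm of a circuit of any of them,
and let $a$ be the largest absolute value of their entries. Both are constants.
All proofs in Sections~\ref{sec:main} and~\ref{sec:inverse} now apply with each
player's own matrices in place of $A$, $B$, $C$ and $E$. \eoproof

\end{document}
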